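\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}
\title{The Capacity of a Composite Neural Network\\ on Every Binary Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much a composite neural network can gain from its components. Such a network joins $K$ frozen, pre-trained models in a tree of trainable neurons. Yang and Chen showed that if the outputs of the components on $N$ samples are random, the composite is likely to have strictly smaller training loss than each of them. We find the largest possible improvement, up to logarithmic factors, for every binary tree that uses each component once, with arbitrary monotone activations and any number of neurons stacked at each node. If the tree has $m_h$ nodes of height $h$, the improvement is $\min\{1,\kappa/N\}$, where $\kappa=(\sum_h m_h^{3/4})^2$. Thus a linear combination gains $K/N$, a balanced tree gains $K^{3/2}/N$, and a chain gains $K^2/N$, which no tree exceeds. About $\sqrt N$ random components are necessary and sufficient to reach zero loss. On the balanced tree the number is about $N^{2/3}$, and logistic neurons already attain it.
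\end{abstract}

\section{Introduction}
Pre-trained models are now common building blocks. A developer who holds several of them can freeze their weights and train only a network that combines their outputs. Yang and Chen~\cite{YC,YC2} call the result a composite neural network. They fix the $N$ labels, treat the output vectors of the $K$ components as random, and show that with probability at least $1-(K+1)/\sqrt N$ some composite is strictly better than every component. Their guarantee does not say how large the improvement is. They leave open how it behaves as components are added, and how the components should be arranged.

The composite in their proof imitates the best linear combination. For Gaussian components and balanced $\pm1$ labels, this lowers the mean squared error from $1$ by $K/(N-1)$ on average. A deep composite might do much better, and counting parameters gives no limit, because any number of neurons may be stacked between two merges.

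In this work, we prove a lower bound on the loss that holds for all weights, all depths and all monotone activations. We then construct networks that meet it on every binary tree, up to logarithmic factors. The answer depends on the tree through one number,
\begin{equation}\label{eq:kappa}
\kappa(\T)=\Big(\sum_{h\ge0}m_h^{3/4}\Big)^2,\qquad m_h=\text{number of nodes of height }h.
\end{equation}
Table~\ref{tab} lists the main cases. In particular, no composite tree removes a noticeable part of the loss when $K$ is well below $\sqrt N$, which is the range where the guarantee of~\cite{YC} is strong. Slightly above $\sqrt N$, a chain removes all of it. The proof of the lower bound also gives a generalization bound for components that do carry information about the label (Corollary~\ref{cor}).

\begin{table}[h]
\centering
\caption{Random components and balanced $\pm1$ labels, up to logarithmic factors}\label{tab}
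\begin{tabular}{lcc}
\toprule
Composition & Largest improvement (capped at $1$) & Components needed for zero loss\\
\midrule
Linear combination, as in~\cite{YC} & $K/N$ & $N$\\
Balanced tree & $K^{3/2}/N$ & $N^{2/3}$\\
Chain (optimal among all trees) & $K^2/N$ & $N^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The components $f_1,\dots,f_K$ have scalar outputs. For a predictor $g$, let $\vec g\in\R^N$ be its outputs on the training inputs. The loss is $\mathcal E(g)=\frac1N\|\vec g-\vec y\|^2$, where $\vec y$ holds the labels.

A \textbf{topology} $\T$ is a rooted tree in which each internal node has two children and the leaves correspond one-to-one to the components. A \textbf{network} on $\T$ assigns a monotone (non-decreasing or non-increasing) map $\varphi_v:\R\to\R$ to each node $v$. The node outputs
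\[
g_v=\varphi_v(f_j)\ \text{ if $v$ is the leaf of $f_j$},\qquad
g_v=\varphi_v(g_{v'}+g_{v''})\ \text{ if $v$ has children $v',v''$},
\]
and the network outputs $g=g_{\rt}$. We may assume that the maps at internal nodes are non-decreasing: going down from the root, replace a non-increasing $\varphi_v(s)$ by $\varphi_v(-s)$ and negate the maps of its children.

A stack of single neurons $s\mapsto w'\sigma(ws+b)+b'$ with monotone $\sigma$ is a monotone map, and a sum of many terms is a binary tree of sums. So the definition covers the networks obtained in~\cite{YC} by adding width and adding depth, with the logistic function, $\tanh$, or any other monotone activation. Conversely, ordinary neurons realize every network in the limit.

\begin{proposition}\label{prop}
Let $\sigma$ be a leaky ReLU with slope $\alpha\in(0,1)$, or the smooth function $s+\log(1+e^s)$. For every network $g$, the vector $\vec g$ is a limit of outputs of networks on the same topology whose maps are stacks of $\sigma$-neurons.
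\end{proposition}
\begin{proof}
Each $\varphi_v$ is evaluated at finitely many points, so we may take it continuous and approximate it locally uniformly. One leaky ReLU neuron can multiply the slope to the right of any chosen point by $\alpha$ or $1/\alpha$. Hence stacks give all continuous piecewise linear maps whose slopes are integer powers of $\alpha$. These and their negatives are dense among continuous monotone maps, a known fact~\cite{Cai}. For the smooth function, $\sigma(bs)/(2b)$ tends uniformly to the leaky ReLU with slope $1/2$ as $b\to\infty$.
\end{proof}

Monotonicity and single use are both needed for a limit to exist. A component with distinct outputs fits any labels through one non-monotone map, or through a difference of two monotone maps.

The \textbf{height} of a node is the number of edges on its longest downward path. Nodes of equal height have disjoint subtrees. Since $m_0=K$ and $\sum_hm_h=2K-1$, H\"older's inequality gives, for a tree of height $H$,
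\begin{equation}\label{eq:range}
K^{3/2}\le\kappa(\T)\le(2K)^{3/2}\sqrt{H+1}\le3K^2.
\end{equation}
A \textbf{chain} adds one component at a time and has $\kappa\ge K^2$. The \textbf{balanced tree} has all leaves at the same depth and has $\kappa\le7K^{3/2}$.

We measure the \textbf{improvement} from the best constant predictor, so that merely shrinking a badly scaled component does not count. For centered labels it is
\begin{equation}\label{eq:delta}
\Delta(\T)=\frac{\|\vec y\|^2}N-\inf_g\mathcal E(g)=\frac1N\sup_g\big(2\langle\vec g,\vec y\rangle-\|\vec g\|^2\big),
\end{equation}
where $g$ ranges over the networks on $\T$. Our goal is to determine $\Delta(\T)$.

\section{Theoretical Analysis}
We use three assumptions.
\begin{enumerate}
\item[A1.] Random components: the vectors $\vec f_1,\dots,\vec f_K$ are independent, and each has exchangeable, almost surely distinct entries.
\item[A2.] Fixed labels: $\sum_iy_i=0$ and $|y_i|\le1$. We put $\eta=\frac1N\sum_i|y_i|$.
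\item[A3.] $3\le K\le N$.
\end{enumerate}
A1 holds for independent uniformly random directions in $\R^N$, which is how we read the probability model of~\cite{YC}. The set of attainable vectors $\vec g$ depends only on how each component ranks the samples, and under A1 these rankings are independent and uniform. We may therefore assume that the sample points $U^{(i)}=(f_j(\mathbf x^{(i)}))_{j\in[K]}$ are independent and uniform on $[0,1]^K$. We write $P$ for the law of one point $U$.

\subsection{A Limit for Every Composite Network}
The first theorem is the lower bound on the loss. It allows the topology to be chosen after seeing the data.

\begin{theorem}\label{thm:upper}
Assume A1--A3. With probability at least $1-1/N$, every topology satisfies
\[
\Delta(\T)\le\frac{C\,\kappa(\T)\log^6N}{N}.
\]
\end{theorem}

Put $Q=N^5$ and replace each coordinate $U_j$ by $\lceil QU_j\rceil$. Except with probability $N^{-2}/2$, no two sample points collide in any coordinate, and the rankings are unchanged. So in this subsection $P$ is uniform on $[Q]^K$. Let $\A(\T)$ consist of the subsets of $[Q]^K$ whose indicators are networks on $\T$. It contains $\{g>t\}$ and $\{g<t\}$ for every network $g$.

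We will round each node to a few values, following Meka and Zuckerman~\cite{MZ}. The number of values that a node $v$ needs is governed by
\[
I_v(A)=\E\,\big|P(A\mid U_v)-P(A)\big|,
\]
where $U_v$ denotes the coordinates below $v$. Each rounding changes $A$, so we need a bound that lets the set vary with the node.

\begin{lemma}\label{lem:level}
Let $v_1,\dots,v_m$ be distinct nodes of equal height, and let $A_1,\dots,A_m$ be nested sets of measure at most $p\le1$. Then $\sum_iI_{v_i}(A_i)\le p\sqrt{2m\log(em/p)}$.
\end{lemma}
\begin{proof}(of Lemma~\ref{lem:level})
For a single set $B$ of measure $b>0$ we argue as in~\cite{IMR}. Let $d_i$ be the relative entropy of the law of $U_{v_i}$ given $B$ with respect to its unconditional law. Pinsker's inequality gives $I_{v_i}(B)\le b\sqrt{2d_i}$. The $U_{v_i}$ are independent, so $\sum_id_i\le\log(1/b)$. Hence $\sum_iI_{v_i}(B)\le b\sqrt{2m\log(1/b)}$.

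Nested sets are unions of at most $m$ disjoint sets $B_k$, whose measures $b_k$ have sum $p'\le p$. By the triangle inequality, $I_{v_i}(A_i)\le\sum_kI_{v_i}(B_k)$. By Jensen's inequality,
$\sum_kb_k\sqrt{\log(1/b_k)}\le p'\sqrt{\log(m/p')}\le p\sqrt{\log(em/p)}$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $1/N\le\delta\le p\le1$. There are at most $\exp(C\kappa(p/\delta)\log^3N)$ pairs $(A^-,A^+)$ with $P(A^+\setminus A^-)\le\delta$ such that every $A\in\A(\T)$ with $P(A)\le p$ satisfies $A^-\subseteq A\subseteq A^+$ for one of them.
\end{lemma}
\begin{proof}(of Lemma~\ref{lem:sandwich})

\textbf{Procedure.} Give a node $v$ of height $h$ the budget $\delta_v=\delta m_h^{-1/4}/(4\sqrt\kappa)$. The budgets sum to $\delta/4$. Start from a network for $\one_A$ with non-decreasing internal maps, and visit its nodes one at a time.

Suppose $A'$ is the current set when $v$ is visited. For each value $s$ of $g_v$ put $r(s)=P(A'\mid g_v=s)$. The other coordinates are independent of $U_v$, so $r$ is non-decreasing and $P(A'\mid U_v)=r(g_v)$. Put $I_v=I_v(A')$ and $\zeta=\delta_v/(\delta_v+I_v)$. Cut $[0,1]$ at $P(A')$ and at the points $P(A')\pm\delta_v(1+\zeta)^k$, $k\ge0$. Since $\delta_v\ge N^{-C}$, there are at most $C(1+I_v/\delta_v)\log N$ pieces. Group the values $s$ by the piece containing $r(s)$, and replace each value by the least one in its group. This keeps $\varphi_v$ monotone.

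Let $A^-$ be the set obtained after all nodes are visited. Define $A^+$ in the same way, using the greatest value of each group.

\textbf{Verification.} The piece containing $x$ has length at most $\delta_v+\zeta|x-P(A')|$. So rounding down at $v$ shrinks the set by measure at most $\delta_v+\zeta I_v\le2\delta_v$, and rounding up enlarges it by at most as much. Thus $A^-\subseteq A\subseteq A^+$ and $P(A^+\setminus A^-)\le\delta$.

Let $W_v$ be the final number of values of $g_v$. Later roundings create no new values. The successive sets are nested and have measure at most $\min\{1,2p\}$. Applying Lemma~\ref{lem:level} at each height gives
\[
\sum_vW_v\le C\log N\Big(K+\sum_hp\sqrt{m_h\log N}\cdot\frac{m_h^{1/4}\sqrt\kappa}{\delta}\Big)\le W:=C\kappa\,\frac p\delta\,\log^2N .
\]

It remains to count the rounded networks. There are at most $2^W$ choices of $(W_v)$. Represent the values of each node by their ranks. A leaf is then one of at most $2(Q+1)^{W_v}$ monotone maps $[Q]\to[W_v]$. An internal node is a table $[W_{v'}]\times[W_{v''}]\to[W_v]$. This table is determined by the signs of $\alpha_i+\beta_j-\gamma_l$, where $\alpha_i,\beta_j$ are the values of the children and $\gamma_l$ is the least sum sent to rank $l$. These are at most $W^3$ linear forms in $d=W_{v'}+W_{v''}+W_v$ variables, and $n$ linear forms in $d$ variables have at most $(2n+1)^d$ sign patterns. Since $Q,W\le N^C$, there are at most $\exp(CW\log N)$ possibilities for each of $A^-$ and $A^+$.
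\end{proof}

\begin{lemma}\label{lem:chain}
Fix $\vec w\in[-1,1]^N$ and put $Z(A)=\sum_iw_i\big(\one_A(U^{(i)})-P(A)\big)$. With probability at least $1-N^{-2}$, for all $\T$ and all $A\in\A(\T)$,
\[
|Z(A)|\le\sqrt{\Lambda\,(NP(A)+\Lambda)},\qquad\text{where }\Lambda=C\kappa(\T)\log^5N .
\]
\end{lemma}
\begin{proof}(of Lemma~\ref{lem:chain})
Let $L=C_0\kappa\log^3N$ with $C_0$ large. The claim is trivial if $L\ge N$. Otherwise fix a power of two $p\in[L/N,1]$, and let $k^*$ be the largest integer with $4^{k^*}\le Np/L$. For $0\le k\le k^*$, apply Lemma~\ref{lem:sandwich} with $\delta_k=p2^{-k}\ge1/N$. This gives at most $\exp(L2^k)$ pairs. If $P(A)\le p$, write
\[
\one_A=\one_{A_0^-}+\sum_{k=1}^{k^*}\big(\one_{A_k^-}-\one_{A_{k-1}^-}\big)+\one_{A\setminus A_{k^*}^-}.
\]
The term of index $k\ge0$ has second moment at most $3\delta_k$ and ranges over at most $\exp(2L2^k)$ functions. By Bernstein's inequality, each such function contributes at most $C(\sqrt{N\delta_kx}+x)$ to $|Z(A)|$, except with probability $2e^{-x}$. With $x=3L2^k$ this is at most $C\sqrt{NpL}$.

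The last term contributes at most $N\delta_{k^*}\le2\sqrt{NpL}$ plus the number of sample points in $A_{k^*}^+\setminus A_{k^*}^-$. The same inequality with unit weights bounds that number by $C\sqrt{NpL}$. Hence $|Z(A)|\le C\sqrt{NpL}\log N$ for all these $A$, except with probability $8e^{-L}$.

There are at most $(2K)^K$ topologies and $C\log N$ values of $p$, while $L\ge C_0K\log^3N$. So a union bound applies. For a given $A$, take the least power of two $p\ge\max\{P(A),L/N\}$.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:upper})
Let $n(A)$ be the number of sample points in $A$. Lemma~\ref{lem:chain} with unit weights gives $NP(A)\le2n(A)+2\Lambda$. With $\vec w=\vec y$, whose entries sum to zero, it then gives
\[
\Big|\sum_{i:\,U^{(i)}\in A}y_i\Big|\le\min\Big\{n(A),\sqrt{\Lambda(2n(A)+3\Lambda)}\Big\}\le\sqrt{5\Lambda\,n(A)} .
\]
Apply this to $\{g>t\}$ and $\{g<-t\}$, and integrate over $t>0$. If $g_1^*\ge\dots\ge g_N^*$ are the absolute values of the entries of $\vec g$, then
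\[
\langle\vec g,\vec y\rangle\le2\sqrt{5\Lambda}\int_0^\infty\!\sqrt{\#\{k:g_k^*>t\}}\,dt
=2\sqrt{5\Lambda}\sum_kg_k^*\big(\sqrt k-\sqrt{k-1}\big)\le C\sqrt{\Lambda\log N}\,\|\vec g\| .
\]
By Eq.~\eqref{eq:delta}, $N\Delta(\T)\le C\Lambda\log N$. The failure probabilities sum to less than $3N^{-2}\le1/N$.
\end{proof}

Lemma~\ref{lem:chain} also applies when the components are informative.

\begin{corollary}\label{cor}
Assume A3. Let the $N$ samples be i.i.d.\ with labels in $\{\pm1\}$, and let the components be conditionally independent given the label. With probability at least $1-1/N$, for every $\T$ and every $\{\pm1\}$-valued network on $\T$, the training and population error rates differ by at most $C\sqrt{\kappa(\T)\log^5N/N}$.
\end{corollary}
\begin{proof}
Write $f_j$ as its conditional quantile function applied to $U_j$, where $U$ is uniform on $[0,1]^K$ and independent of the label. For each class, the indicator of the misclassified values of $U$ is a network on $\T$. In the absence of collisions, represent each of the $Q$ cells of a coordinate by the sample value in it, or by any of its points if there is none. Evaluating at the representatives gives a member of $\A(\T)$ with the same sample points. The measure changes by at most $K/Q$, because the indicator is monotone in each coordinate. Now condition on the labels and apply Lemma~\ref{lem:chain} with the indicator vector of each class. Hoeffding's inequality controls the class frequencies.
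\end{proof}

\subsection{Attaining the Limit on Every Topology}
We now show that Theorem~\ref{thm:upper} is sharp for each tree separately.

\begin{theorem}\label{thm:lower}
Assume A1--A3. Every topology satisfies
\[
\E\,\Delta(\T)\ge\frac{c\,\eta^2}{\log^4K}\min\Big\{1,\frac{\kappa(\T)}N\Big\}.
\]
For a chain, $\E\,\Delta(\T)\ge c\,\eta^2\min\{1,K^2/N\}$.
\end{theorem}

The idea is to place a large lookup table inside a monotone network. A \textbf{$(p,\lambda)$-memory} on $\T$ is a family of $\{0,1\}$-valued networks $F_z$, one for each table $z$ that assigns bits to a countable set of addresses. It comes with sets of inputs $\D\subseteq\Op$ and an address $\ad(U)$ for each $U\in\D$, such that:
\begin{enumerate}
\item[M1.] $F_z(U)=z(\ad(U))$ for $U\in\D$, and $F_z(U)$ does not depend on $z$ for $U\notin\Op$;
\item[M2.] $P(\D)=p>0$ and $P(\Op)\le4p/3$;
\item[M3.] each address has probability at most $\lambda$.
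\end{enumerate}

\begin{lemma}\label{lem:memory}
Suppose $\T$ has $m\ge1$ nodes of height $h\ge1$. Put $\ell=1$ if $m=1$, and $\ell=\log K$ otherwise. Then $\T$ carries a $(p,\lambda)$-memory with
\[
p\ge\frac c{\sqrt\ell},\qquad\lambda\le\frac{C\sqrt\ell}{m^{3/2}h^2}.
\]
\end{lemma}

The table will decide ties between pairs of discretized components. A typical input has many ties. Random rounding erases the effect of most of them and magnifies the rest, so that a single tie often decides the output. We study this rounding first.

A \textbf{grid of order $n\ge1$} is a random set $\Pi\subseteq\Z$ that contains each integer independently with probability $1/(1+\sqrt n)$. Put
\[
R(s)=\min\{x\in\Pi:x\ge s\},\qquad R^*(\tau)=1+\max\{x\in\Pi:x<\tau\}.
\]
Both maps are non-decreasing on $\Z$, and $R(s)\ge\tau$ if and only if $s\ge R^*(\tau)$. For fixed arguments, $R(s)-s$ and $\tau-R^*(\tau)$ are geometric variables with mean $\sqrt n$, variance in $[n,2n]$ and fourth moment at most $Cn^2$. In particular, both maps preserve the expected distance between two points.

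\begin{lemma}\label{lem:survive}
Take $k\ge1$ independent grids of orders $n_1,\dots,n_k$, and two integers at distance $1$. At step $l$, move both points by an isometry of $\Z$ determined by the earlier grids, and then apply one prescribed map, $R$ or $R^*$, of grid $l$ to both. The points are still distinct at the end with probability at most $C(n_1+\dots+n_k)^{-1/2}$.
\end{lemma}
\begin{proof}(of Lemma~\ref{lem:survive})
We use a correlation argument from~\cite{DSW}. Suppose the distance before step $l$ is $d\ge1$. The rear point moves by a geometric amount $G_l$. If $G_l\ge d$, the points merge for good. Otherwise the front point moves by an independent copy $G_l'$, and the distance becomes $d-G_l+G_l'$.

Put $Y_l=\sum_{i\le l}(G_i'-G_i)$, with all these variables independent. The points stay distinct on the event $E=\{G_l<1+Y_{l-1}\text{ for all }l\}$. The final distance is $(1+Y_k)_+\one_E$, and its mean is $1$. Both factors are non-decreasing functions of the independent variables $-G_l,G_l'$, so they are positively correlated by Harris's inequality. As $Y_k$ is symmetric, $1\ge\frac12\E|Y_k|\cdot\Pr(E)$. Finally,
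$\E|Y_k|\ge(\E Y_k^2)^{3/2}/(\E Y_k^4)^{1/2}\ge c(\sum_ln_l)^{1/2}$.
\end{proof}

\begin{proof}(of Lemma~\ref{lem:memory})

\textbf{Procedure.}
\emph{Blocks.} Put $T=\lfloor(h+1)/2\rfloor$ and $M=mT$. Below each node of height $h$, fix a path of $h$ edges to a leaf, and pick one leaf in each subtree hanging from the path. Together with the end of the path, this gives $h+1$ leaves that join the path one after another. Keep the first $2T$ and group them into consecutive pairs. All other leaves of $\T$ get the zero map, and internal nodes get the identity unless stated otherwise.

Treat each pair as one leaf and suppress the idle nodes. This yields a binary tree $\mathcal B$ with $M$ leaves. It consists of $m$ chains of $T$ leaves, called blocks, joined by some tree. The leaves of a block are ordered by the time they join it.

\emph{Comparisons.} Let $q=\lceil C_1\sqrt M\rceil$ for a large constant $C_1$. Monotone leaf maps turn pair $j$ into independent uniform variables $a_j,b_j\in[q]$. Put
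\[
X_j^0=\one[a_j>b_j],\qquad X_j^1=\one[a_j\ge b_j].
\]

\emph{Rounding.} At each internal node $u$ of $\mathcal B$, call the child $u'$ with fewer leaves light, and the other child $u''$ heavy. Break ties so that, inside a block, the newly joining leaf is light. An edge to a heavy child is called heavy. Let $n_u$ be the number of leaves below $u'$, and put $B^2=M+\sum_un_u$. Every light edge at least doubles the number of leaves, so $\sum_un_u\le M\log_2M$. If $m=1$, the sum is $M-1$. In both cases $B^2\le CM\ell$.

Give each $u$ an independent grid of order $n_u$. For $\xi\in\{0,1\}^M$ define
\[
S_j=\xi_j\ \text{ at leaves},\qquad S_u=S_{u'}+R_u(S_{u''}),\qquad\Phi(\xi)=\one[S_{\rt}\ge t].
\]
Here $t$ is independent and uniform on the set $J$ of integers within $10B$ of $\mu=\E S_{\rt}(X^0)$. Note that $19B\le|J|\le21B$. In this proof, $\E$ and $\Pr$ average over the grids, $t$ and $U$, while $P$ refers to $U$ alone.

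\emph{Tables.} If $j$ is the first leaf of its block, put $s_j=0$. Otherwise put $s_j=R_u(S_{u''})$, where $u$ is the parent of $j$. Thus $s_j(\xi)$ depends only on the earlier leaves of the block. For a table $z:[M]\times\Z\times[q]\to\{0,1\}$, define recursively
\[
X_j=\one\big[a_j+z(j,s_j(X),a_j)>b_j\big],\qquad F_z(U)=\Phi(X).
\]

This is a network on $\T$. The node where $a_j$ joins receives $qs_j+a_j$, which determines $(s_j,a_j)$, and adds $z(j,s_j,a_j)$ to it. Adding $0$ or $1$ to each integer is always a non-decreasing map. The next node adds $-b_j$ and applies $x\mapsto\lceil x/q\rceil$, which gives $s_j+X_j$. The maps $R_u$ and the factors $q$ are absorbed into the maps of the preceding nodes.

\textbf{Verification.}
\emph{(a) Addresses.} Define thresholds from the root down by
\[
\theta_{\rt}=t,\qquad\theta_{u'}=\theta_u-R_u(S_{u''}),\qquad\theta_{u''}=R_u^*(\theta_u-S_{u'}).
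\]
For every node $v$, we have $\Phi=1$ if and only if $S_v\ge\theta_v$. Also, $\theta_v$ is a non-increasing function of the leaves that are not below $v$. Put $\tau_j=\theta_j+s_j$. This is the threshold of $j$ if $j$ is first in its block, and the threshold of its parent otherwise. So $\tau_j$ depends only on the later leaves of the block and on the other blocks.

Let $\Op=\{\Phi(X^0)\ne\Phi(X^1)\}$. Since $X^0\le X\le X^1$, the output does not depend on $z$ outside $\Op$. Say that $U$ has address $(j,s,a)$ if
\[
a_j=b_j=a,\qquad\theta_j(X^0)=\theta_j(X^1)=1,\qquad s_j(X^0)=s .
\]
The functions $\tau_j$ and $-s_j$ are non-increasing, and their sum agrees at $X^0$ and $X^1$. So both are constant between these vectors. Hence $s_j(X)=s$ and $\theta_j(X)=1$, and $F_z(U)=X_j=z(j,s,a)$ for every $z$. It follows that the address is unique and that $U\in\Op$.

\emph{(b) The size of $\Op$.} Put $\gamma=M/(q|J|)$. Rounding preserves expected distances, so $\E[S_{\rt}(X^1)-S_{\rt}(X^0)]=M/q$. Averaging over $t$ gives $\Pr(\Op)\le\gamma$.

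\emph{(c) Most of $\Op$ has an address.} Fix $j$. Let $\Theta^0,\Theta^1$ be the values of $\theta_j(X^0),\theta_j(X^1)$ when $t=0$. Translating the grids of the heavy edges above $j$ shows that, for any fixed $t$, the pair $(\theta_j(X^0),\theta_j(X^1))$ has the law of $(\Theta^0+t,\Theta^1+t)$. It is independent of $(a_j,b_j)$. Therefore
\begin{equation}\label{eq:address}
\Pr\big(U\text{ has an address }(j,\cdot,\cdot)\big)=\frac1{q|J|}\Pr\big(\Theta^0=\Theta^1,\ 1-\Theta^0\in J\big).
\end{equation}

In computing $\Theta^0$, each grid is used once, at an argument determined by $U$ and the grids used before it. So $-\Theta^0$ is $\sum_{i\ne j}X_i^0$ plus one independent geometric variable for each $u$. Hence $\E(1-\Theta^0-\mu)^2\le3B^2$, and $\Pr(1-\Theta^0\notin J)\le0.03$.

Next, change $X^0$ into $X^1$ one coordinate at a time. Coordinate $i\ne j$ changes with probability $1/q$. It then creates a difference of $1$ that travels along the path from $i$ to $j$, upward through the values $S$ and then downward through the thresholds. On a heavy edge below a node $u$, the difference passes through $R_u$ or $R_u^*$. On a light edge it keeps its size. Condition on $U$ and on the grids of all other heavy edges. By Lemma~\ref{lem:survive}, the difference reaches $j$ with probability at most $CV_{ij}^{-1/2}$, where $V_{ij}$ is the sum of $n_u$ over the heavy edges of the path.

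Number the leaves from $0$ in depth-first order, visiting light children first. The number of a leaf is then the sum of $n_u$ over the heavy edges above it. So $V_{ij}$ is at least the distance between the numbers of $i$ and $j$. For large $C_1$,
\[
\Pr(\Theta^0\ne\Theta^1)\le\frac{2C}q\sum_{d=1}^Md^{-1/2}\le0.07 .
\]
Summing Eq.~\eqref{eq:address} over $j$, we see that $U$ has an address with probability at least $0.9\gamma$.

\emph{(d) The addresses are spread out.} Fix the grids and $t$, and evaluate $s_j$, $\tau_j$ and $\Phi$ at $X^0$. Put $\rho_{js}=P(s_j=s)$ and $\pi_{js}=P(\tau_j=s+1)$. Since $s_j$, $\tau_j$ and $(a_j,b_j)$ are independent,
\begin{equation}\label{eq:single}
P\big(U\text{ has address }(j,s,a)\big)\le q^{-2}\rho_{js}\pi_{js}.
\end{equation}
Let $\bar X_j=X_j^0-\E X_j^0$, whose variance is $\nu\ge3/16$. Consider the functions
\[
e_{js}=\bar X_j\one[s_j=s],\qquad e_{js}'=\bar X_j\one[\tau_j=s+1]
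\]
in $L^2(P)$. Their squared norms are $\nu\rho_{js}$ and $\nu\pi_{js}$. Each has inner product $\nu\rho_{js}\pi_{js}$ with $\Phi$, because $\Phi$ depends on coordinate $j$ exactly when $\tau_j=s_j+1$.

The $e_{js}$ are pairwise orthogonal, since $s_j$ depends only on earlier leaves of the same block. They have mean zero, so Bessel's inequality gives
\begin{equation}\label{eq:b1}
\sum_{j,s}\rho_{js}\pi_{js}^2\le\frac1{4\nu}\le\frac43 .
\end{equation}

Now let $j$ range over one block. The $e_{js}'$ are pairwise orthogonal, since $\tau_j$ does not depend on leaf $j$ or on earlier leaves of the block. They are also orthogonal to every function of the other blocks. Let $X'$ be $X^0$ with this block resampled. The squared distance from $\Phi$ to its conditional mean given the other blocks is $\frac12P(\Phi(X^0)\ne\Phi(X'))$. By Bessel's inequality, this bounds $\nu\sum\rho_{js}^2\pi_{js}$, summed over the block.

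To average this bound, let $v$ be the root of the block. The variables $S_v(X^0)$ and $S_v(X')$ have equal means, and variances at most $T/4+2(T-1)\le3T$. The roundings above $v$ preserve expected distances. So
\[
\Pr\big(\Phi(X^0)\ne\Phi(X')\big)\le\frac{\E|S_v(X^0)-S_v(X')|}{|J|}\le\frac{2\sqrt{3T}}{|J|}.
\]
Summing over the blocks gives
\begin{equation}\label{eq:b2}
\E\sum_{j,s}\rho_{js}^2\pi_{js}\le\frac{10m\sqrt T}{|J|}.
\end{equation}

Call $(j,s,a)$ crowded if $\pi_{js}>120|J|/M$ or $\rho_{js}>120/\sqrt T$. By Eqs.~\eqref{eq:single}--\eqref{eq:b2}, $U$ has a crowded address with probability at most
\[
\frac1q\Big(\frac43\cdot\frac M{120|J|}+\frac{10m\sqrt T}{|J|}\cdot\frac{\sqrt T}{120}\Big)\le0.1\gamma .
\]

\emph{(e) Fixing the randomness.} Let $\D$ be the set of inputs with an address that is not crowded. By (b)--(d), $\E[P(\D)-\frac34P(\Op)]\ge0.05\gamma$. Fix grids and $t$ for which the bracket is at least $0.05\gamma$. Then M1 and M2 hold, and $p\ge0.05\gamma\ge c\sqrt M/B\ge c/\sqrt\ell$. By Eq.~\eqref{eq:single}, M3 holds with
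\[
\lambda=\frac{120^2|J|}{q^2M\sqrt T}\le\frac{C\sqrt\ell}{m^{3/2}T^2}.
\]
Since $T\ge h/2$, the lemma follows.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:lower})
Let $\T_1,\T_2$ be the subtrees of the root, with $\kappa(\T_1)\ge\kappa(\T_2)$. Then $\T_1$ has at least two leaves. Since $x^{3/4}$ is subadditive, $\sqrt{\kappa(\T)}\le3\sqrt{\kappa(\T_1)}$. In $\T_1$ we have $m_0\le2\sum_{h\ge1}m_h$, so
\[
\sqrt{\kappa(\T_1)}\le3\sum_{h\ge1}m_h^{3/4}\le C\log K\cdot\max_{h\ge1}h\,m_h^{3/4}.
\]
Lemma~\ref{lem:memory} gives a memory on $\T_1$ with $p^2\ge c/\log K$ and $1/\lambda\ge c\kappa(\T)/\log^{5/2}K$. For a chain, take $m=1$ and $h=K-2$, which gives $p\ge c$ and $1/\lambda\ge cK^2$. Let $p_1$ be the probability that an input lies outside $\Op$ and has output $1$.

Put $r=\min\{1,1/(10\lambda N)\}$. Fix a leaf of $\T_2$, and call a sample point active if its coordinate at that leaf exceeds $1-r$. Call an active point private if it lies in $\D$ and no other active point has its address. Given that a point is active, it is private with probability at least $p(1-Nr\lambda)\ge0.9p$. So it lies in $\Op$ without being private with probability at most $4p/3-0.9p\le0.5p$.

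Store $\one[y_i>0]$ at the address of each private point $i$, and $0$ elsewhere. Let $g=\one[F_z+\one_{\mathrm{active}}\ge2]$, which is a network on $\T$. Then
\[
\E g(U^{(i)})\ge r(p_1+0.9p)\ \text{ if }y_i>0,\qquad\E g(U^{(i)})\le r(p_1+0.5p)\ \text{ if }y_i\le0 .
\]
The positive labels sum to $\eta N/2$ and the negative ones to $-\eta N/2$. Hence $\E\langle\vec g,\vec y\rangle\ge0.2\,rp\eta N$, while $\E\|\vec g\|^2\le rN$. Using the network $0.2p\eta\,g$ in Eq.~\eqref{eq:delta} gives $\E\Delta(\T)\ge0.04\,p^2\eta^2r$.
\end{proof}

\subsection{Reaching Zero Loss}
Two questions remain.
\begin{itemize}
\item[Q1:] How many random components does a composite network need to fit the labels exactly?
\item[Q2:] Can the logistic activation used in~\cite{YC} beat the linear count $K\approx N$?
\end{itemize}
For balanced $\pm1$ labels, zero loss means $\Delta=1$. By Theorem~\ref{thm:upper} and Eq.~\eqref{eq:range}, with high probability this requires $K\ge c\sqrt N/\log^3N$ on any topology, and $K\ge cN^{2/3}/\log^4N$ on the balanced tree. The next theorem answers Q1 by showing that both exponents are exact.

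\begin{theorem}\label{thm:zero}
Assume A1 and $N\ge3$. Let $\T$ be a chain with $K\ge C\sqrt N\log^2N$, or a balanced tree with $K\ge CN^{2/3}\log^4N$. With probability at least $1-1/N$, every $\vec y\in\R^N$ is the output vector of some network on $\T$.
\end{theorem}

\begin{lemma}\label{lem:vote}
Take $n\ge Cp^{-2}\log N$ copies of a $(p,\lambda)$-memory with $\lambda\le1/(10N)$, on disjoint sets of components. With probability at least $1-N^{-3}$, every vector in $\{0,1\}^N$ is obtained by choosing the $n$ tables and thresholding the sum of the copies.
\end{lemma}
\begin{proof}(of Lemma~\ref{lem:vote})
Use the terms of the previous proof, with all points active. Store the desired bit of each point in every copy where that point is private. If the bit is $1$, a copy outputs $1$ whenever the point is private, or lies outside $\Op$ with output $1$. This event has probability at least $p_1+0.9p$. If the bit is $0$, a copy outputs $1$ only when the point lies in $\Op$ without being private, or lies outside $\Op$ with output $1$. This event has probability at most $p_1+0.5p$.

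Neither event depends on the desired bits, and the copies are independent. By Hoeffding's inequality and a union bound over the points, the threshold $n(p_1+0.7p)$ works for all bit vectors at once.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:zero})
Rank the samples from $0$ to $N-1$ by label, breaking ties arbitrarily. Use one vote from Lemma~\ref{lem:vote} for each of the $\lceil\log_2N\rceil$ binary digits of the rank. A weighted sum of the votes gives the rank, and a non-decreasing map sends the rank to the label. We must fit this computation on $\T$.

\textbf{Case 1: balanced tree.} On a balanced subtree with $k$ leaves, apply Lemma~\ref{lem:memory} with $h=1$ and $m=k/2$. Some $k\le CN^{2/3}\log^{1/3}N$ gives $\lambda\le1/(10N)$ and $p^2\ge c/\log N$. Each vote needs $C\log^2N$ copies. After rounding the numbers of copies and digits up to powers of two, we use at most $CN^{2/3}\log^4N$ leaves.

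\textbf{Case 2: chain.} By Lemma~\ref{lem:memory}, a chain with $C\sqrt N$ leaves carries a memory with $\lambda\le1/(10N)$ and $p\ge c$. Each vote needs $C\log N$ copies.

Suppose that one chain computes an integer $Y$, and that a second chain computes a bit $F$ with finitely many values at each node. We claim that their concatenation can compute $Y+F$. Choose $D$ larger than twice the absolute value of every argument and output in the second chain. Enter it with $DY$, and replace each of its non-decreasing internal maps $\varphi_v$ by $DY+s\mapsto DY+\varphi_v(s)$. Finish with $DY+F\mapsto Y+F$. All these maps are non-decreasing, which proves the claim.

Repeating the claim puts each vote on one chain. The updates $Y\mapsto2Y+F$ then put the rank on one chain.
\end{proof}

By Proposition~\ref{prop}, Theorem~\ref{thm:lower} holds for leaky ReLU neurons and for a smooth activation, and these also make the loss in Theorem~\ref{thm:zero} arbitrarily small. That proposition does not cover logistic neurons, so Q2 needs a separate construction.

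\begin{theorem}\label{thm:logistic}
Assume A1 and $N\ge3$, and let $\T$ be a balanced tree with $K\ge CN^{2/3}\log^9N$. With probability at least $1-1/N$, for every $\vec y\in\{\pm1\}^N$ the loss has infimum zero over the networks on $\T$ whose maps are stacks of logistic neurons.
\end{theorem}
\begin{proof}(of Theorem~\ref{thm:logistic})
Let $\sigma$ be the logistic function. As $b\to\infty$, we have $4b(\sigma(s/b)-\frac12)\to s$ and $e^b\sigma(s-b)\to e^s$ locally uniformly, and $\sigma(bs)\to\one[s>0]$ locally uniformly away from $0$. So it suffices to build the network from affine maps, exponentials, and thresholds that are never evaluated at their jump.

\emph{One comparison.} Let $k\ge16$ be the least integer for which $q=2^k$ satisfies $q^3\ge1000kN$. Weighted sums of $k$ thresholded components each give independent uniform $a,b\in[q]$. Let $E_n$ be the $n$-fold iterate of $\exp$. For $\varepsilon\in\R^n$, let $\psi_\varepsilon$ be the same composition with $\varepsilon_l$ added before the $l$th exponential. At $\varepsilon=0$,
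\[
\partial\psi_\varepsilon(a)/\partial\varepsilon_l=E_n'(a)/E_{l-1}'(a).
\]
Since $E_l'=\exp(E_0+\dots+E_{l-1})$ and $E_i(a+1)-E_i(a)\ge1$, we have $E_l'(a+1)\ge e^lE_l'(a)$. Hence the vectors $(1/E_l'(a))_{a\in[q]}$, $l\ge0$, span $\R^q$: in their inner product with a fixed non-zero vector, its first non-zero entry dominates as $l\to\infty$.

So for some $n$, the map $\varepsilon\mapsto(\psi_\varepsilon(a))_{a\in[q]}$ has a surjective derivative at $0$, and its image contains a neighborhood of its value there. For small $\zeta\in(0,1)$ and any $z:[q]\to\{0,1\}$, we can thus arrange $\psi_\varepsilon(a)=\psi_0(a)+\zeta(2z(a)-1)$ for all $a$. Then
\[
\one[\psi_\varepsilon(a)-\psi_0(b)>0]=\one[a+z(a)>b].
\]
This is a $(1/q,1/q^2)$-memory with $\D=\Op=\{a=b\}$. It is symmetric, meaning that outside $\Op$ the two outputs are equally likely.

\emph{Amplification.} We use majorities of varying sizes, as Mossel and O'Donnell~\cite{MO} do for noise sensitivity. Given a symmetric memory with $P(\Op)=o$, take the majority of an odd number $r$ of copies. The new $\Op$ is the event that the copies outside their sets $\Op$ do not settle the majority. The new $\D$ is the event that one copy is in its $\D$, while the others are outside their sets $\Op$ and split evenly. The new address is that copy together with its address. Symmetry and M1 are preserved.

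Put $\chi=\binom{r-1}{(r-1)/2}2^{1-r}\in[\frac1{2\sqrt r},\frac1{\sqrt r}]$. The new parameters satisfy
\[
o'\le r\chi\,o,\qquad p'=r\chi\,p\,(1-o)^{r-1},\qquad\lambda'\le\chi\lambda .
\]
For the first bound, $o'$ is the increase in the mean of the majority when the mean of its inputs rises from $(1-o)/2$ to $(1+o)/2$, and the derivative is at most $r\chi$.

Repeat this step while $x=1/(ko)\ge100$, each time with an odd $r\in[x/2,x]$. Then $(1-o)^{r-1}\ge1-1/k$. So throughout the first $k/4$ steps we have $p'/o'\ge3/4$ and $o'\ge p'\ge\frac38\sqrt r\,o$. The latter gives $x'\le4\sqrt x$, so $\log_2(x/16)$ at least halves in each step. The process therefore stops after $d\le\log_2k\le k/4$ steps, and M2 still holds.

Let $M$ be the product of the sizes $r$. At the end,
\[
\frac1{100k}<o\le\frac{\sqrt M}q,\qquad1\ge o\ge\Big(\frac38\Big)^d\frac{\sqrt M}q .
\]
Hence $p\ge c/k$, $M\le q^2k^3$, and $\lambda\le q^{-2}M^{-1/2}\le100k/q^3\le1/(10N)$. Padding each sum to a power of two puts this memory on a balanced tree with at most $4k\cdot2^dM\le4q^2k^5$ leaves. Finally, apply Lemma~\ref{lem:vote} with $Ck^2\log N$ copies and a half-integer threshold. Since $k\le C\log N$ and $q^3\le CN\log N$, at most $CN^{2/3}\log^9N$ leaves are used.
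\end{proof}

\section{Related Work}
Our results connect composite networks with the capacity of tree networks and with monotone computation.

\textbf{Composite Networks.}
The model and the questions come from Yang and Chen~\cite{YC,YC2}. Their theorems concern the existence of a strict improvement, and treat a nonlinear activation by making it imitate a linear one. We are not aware of an earlier bound on the size of the improvement that is sharp at unbounded depth or that separates topologies.

\textbf{Capacity of Tree Networks.}
Two-layer treelike networks on random inputs have been analyzed with the replica method~\cite{ZP} and with random duality~\cite{Sto}. The number of labels they store is linear in the number of inputs, up to a slowly growing factor for the sign activation. Farhoodi et al.~\cite{FFJK} show that a binary tree with Boolean nodes computes only $O(6^K)$ functions, which again gives linear capacity. With real-valued monotone nodes, we find instead that the exponent ranges from $3/2$ to $2$ according to the shape. Vardi et al.~\cite{VYS} memorize $N$ separated points with about $\sqrt N$ parameters by bit extraction, which relies on non-monotone maps. We count components and leave the parameters unlimited, so the two square roots measure different resources.

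\textbf{Monotone Branching Programs.}
A thresholded chain is a monotone read-once branching program. Meka and Zuckerman~\cite[Lemma~2.7]{MZ} sandwich such a program of length $K$, with error $\delta$, between programs of width $2K/\delta$. This is the closest earlier result to Theorem~\ref{thm:upper}. Rounding by acceptance probability is their idea, and together with a counting step it already yields the exponent $2$ for chains. Lemmas~\ref{lem:level} and~\ref{lem:sandwich} add the dependence on the topology and on the measure of the set. Theorem~\ref{thm:lower} supplies the matching construction.

\textbf{Noise Sensitivity and Coalescing Walks.}
Monotone Boolean functions that react to a change in about $\sqrt M$ of their $M$ inputs were constructed by Talagrand~\cite{Tal} and by Mossel and O'Donnell~\cite{MO}. The function $\Phi$ in Lemma~\ref{lem:memory} plays this role on an arbitrary prescribed tree. On a chain, its values and thresholds are coalescing random walks and their duals, and ties act like the branching points of the Brownian net~\cite{SS}.

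\section{Conclusion}
In this work, we determined the largest improvement that a composite network with monotone activations can draw from $K$ random components. On every binary tree it is $\min\{1,\kappa/N\}$ up to logarithmic factors. In this model the improvement follows a power law in $K$, and the arrangement of the components sets the exponent. The components here know nothing about the labels, so the whole gain is overfitting. A fall in training loss of this size is therefore not by itself evidence that the components are useful.

Some questions remain open. We did not optimize the logarithmic factors. For logistic neurons we found the exact exponent only for zero loss on the balanced tree. On the best tree, the number of components they need lies between about $N^{1/2}$ and $N^{2/3}$. Finally, our constructions use long stacks of neurons and large weights, and we do not claim that gradient descent finds them.

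\end{document}
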